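\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\MM}{\mathbf M}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Learn}{\operatorname{Learn}}
\newcommand{\Est}{\operatorname{Est}}

\begin{document}
\title{Near-Optimal Active Learning with Side Information\\ Using the Entropy of the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In clustering with side information, a few costly labels are bought and then combined with an unsupervised objective. Since that objective may favor any of the candidate solutions, the labels must allow all candidates to be compared. Ailon and Begleiter achieved this for $k$-clusterings with a biased random sample.

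We determine the cost of this task for every binary hypothesis class on every finite weighted pool. Let $K(\delta)$ be the $L_1$ metric entropy of the \emph{convex hull} of the class. Up to polylogarithmic factors in the count and in the accuracy, the number of labels needed for accuracy $\eps$ is
$$\sup_{\delta\ge\eps}\ (\delta/\eps)^2K(\delta).$$
That many independent draws from one distribution estimate all differences in error rate at once. Conversely, there is a subclass in which every adaptive learner needs that many labels just to find one nearly optimal hypothesis. Earlier general upper and lower bounds for a given pool differ by a factor of the VC dimension or the logarithm of the class size.

As a consequence, we obtain $\eps$-smooth relative regret approximations of nearly optimal query cost for every class and every pivotal solution.
\end{abstract}

\section{Introduction}

A practitioner who clusters data often has two sources of guidance. One is an unsupervised objective, such as $k$-means, which is free to evaluate. The other is a human who will say, at a price and not always correctly, whether two points belong together. The purpose of active learning is to buy as few of these answers as possible.

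The two sources interact. The unsupervised objective may penalize or exclude most clusterings, so it is not enough to find the clustering that best fits the human. We need to find the best one among whichever candidates remain.

\citet{AB12} do this by estimating the cost of every $k$-clustering relative to a current solution. They draw pairs at random, favoring small clusters, and justify the distribution by a case analysis specific to clustering. Their work leads to two questions that make sense for any hypothesis class. Which property of the class decides how many labels are needed? And is a biased random sample the right tool, or could a learner that reacts to each answer do much better? We answer both.

\subsection{Previous Related Work}

The estimators of \citet{AB12} are $\eps$-smooth relative regret approximations ($\eps$-SRRA), a notion due to \citet{ABE14}. The latter paper builds them for ranking and clustering. For general classes it builds them at a cost proportional to the VC dimension times the disagreement coefficient of \citet{Han07}, and it points out that this bound is useless for its two applications.

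For the worst distribution of the data, label complexity is fairly well understood \citep{HY15,Han25}. \citet{HY15} single out the case of an arbitrary \emph{fixed} distribution as an important open problem. That is the relevant case here, since the pool of pairs is given. Its general theory has a recurring gap. The upper and lower bounds of \citet{Das05} differ by about the VC dimension. The algorithms of \citet{CGLQW17} and \citet{PZ23} are within about $\log|\HH|$ of their lower bounds, where $\HH$ is the class. \citet{KJKJ20,KZJJ21} refine the union bound to a Gaussian width under an optimized sampling distribution, without a matching general lower bound for adaptive learners. For clusterings of $n$ points, a gap of $\log|\HH|$ is the whole difference between linearly and quadratically many queries. In passive learning with a fixed distribution, characterizations by metric entropy go back to \citet{BI91}; see also \citet{HPR22}.

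Our upper bound uses the chaining method of \citet{Dud67} and a plan familiar from sparsification: set aside a few points so that the rest show few patterns \citep{BK96,KPS24}. The closest precedent is \citet{BG25}, who find such points using the minimax theorem and the entropy of a union of independent samples. Their bound is in terms of a parameter that is a worst case over all sub-pools. For linear spaces, sampling after a change of density is classical \citep{Tal90}. Our lower bound borrows Maurey's sampling argument \citep{Pis81}, the soft covering idea of \citet{Wyn75}, and the information bottleneck objective of \citet{TPB99}.

\subsection{Our Contribution}

We show that the label complexity on a given pool is governed by the covering numbers of the convex hull of the class. The characterization loses only powers of $\log(m/\eps)$, where $m$ is the size of the pool. It loses no factor of the VC dimension or of $\log|\HH|$.

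The upper bound is attained by a single round of biased sampling, and the same labels serve every unsupervised objective. The lower bound holds for fully adaptive learners that know the objective in advance. Thus sampling of the kind proposed by Ailon and Begleiter is nearly optimal for every class. Applying the result to balls around a pivotal solution determines the query cost of an $\eps$-SRRA.

All results concern queries, not running time. The lower bound for learning is a worst case over the label noise and over subclasses, and it applies to learners that output a member of the subclass.

Section~\ref{sec:notation} sets up the model and Section~\ref{sec:results} states the theorems. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two bounds. Section~\ref{sec:srra} derives the consequences for $\eps$-SRRA and for clustering.

\section{Notation and Definitions}\label{sec:notation}

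A \emph{pool} is a set $X$ of $m\ge2$ points with known positive weights $P(x)$ summing to one. A \emph{class} is a nonempty set $\HH\subseteq\{0,1\}^X$. In clustering, $X$ is the set of pairs, and $g(x)=1$ means that $g$ puts the pair $x$ together. For $u,z\in\R^X$ let
$$\langle u,z\rangle=\sum_xP(x)u(x)z(x),\qquad \|z\|=\sum_xP(x)|z(x)|.$$

The labels are described by an arbitrary unknown $\mu\in[-1,1]^X$. A query at $x$ returns an independent label $y\in\{0,1\}$ with $\Pr[y=1]=(1+\mu(x))/2$. We speak of \emph{fixed labels} when $\mu\in\{-1,1\}^X$; this is the model of \citet{AB12}. The cost of $g$ is its weighted error rate,
$$\cost(g)=\sum_xP(x)\frac{1+\mu(x)}2-\langle\mu,g\rangle .$$

We compare two query complexities. In both, the algorithm must succeed with probability at least $2/3$ for every $\mu$.
\begin{itemize}
\item $\Learn(\HH,\eps)$ is the least $q$ such that every nonempty $\GG\subseteq\HH$ has a randomized adaptive algorithm that makes at most $q$ queries and outputs $g\in\GG$ with $\cost(g)\le\min_{\GG}\cost+\eps$.
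\item $\Est(\HH,\eps)$ is the least $q$ such that $q$ queries, drawn independently from a single distribution chosen in advance, suffice to compute a function $\hat c$ with
$$\big|\hat c(g)-\hat c(g')-(\cost(g)-\cost(g'))\big|\le\eps\qquad\text{for all }g,g'\in\HH.$$
\end{itemize}
Given $\hat c$, we can minimize $\Gamma+\cost$ to within $\eps$ for any unsupervised objective $\Gamma$, by minimizing $\Gamma+\hat c$. A subclass corresponds to an objective with values $0$ and $\infty$. Hence $\Learn\le\Est$. Sampling from $P$, with Hoeffding's inequality and a union bound over at most $2^m$ hypotheses, gives $\Est(\HH,\eps)=O(m/\eps^2)$.

Let $K(\HH,\delta)$ be the natural logarithm of the least number of $\|\cdot\|$-balls of radius $\delta$, with arbitrary centers, that cover $\conv\HH$. Define
$$\Psi(\HH,\eps)=\sup_{\delta\ge\eps}\,(\delta/\eps)^2K(\HH,\delta).$$
We omit $\HH$ when it is clear. The function $\Psi$ is nonincreasing, and each of its values is either $0$ or at least $\ln2$. Covering $[0,1]^X$ by a grid shows that $\Psi(\eps)\le m/\eps^2$.

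Throughout, $0<\eps\le1/2$ and $L=\ln(m/\eps)$. The letter $C$ denotes absolute constants that may change between occurrences. We write $H$, $I$ and $D$ for entropy, mutual information and Kullback--Leibler divergence, in natural units. They are applied only to variables with finitely many values. Besides the chain rule, data processing, and the inequalities of Pinsker and Fano, we use four standard facts.
\begin{enumerate}
\item[(I1)] If $A_1,\dots,A_s$ are independent, then $\sum_iI(A_i;Z)\le I(A_1,\dots,A_s;Z)$.
\item[(I2)] If they are independent given $Z$, the reverse inequality holds.
\item[(I3)] $I(Z;T)\le\E\,D(\operatorname{law}(T\mid Z)\,\|\,\nu)$ for every distribution $\nu$.
\item[(I4)] $D(\nu'\|\nu)\ge\E_{\nu'}\psi-\E_\nu(e^\psi-1)$ for every real function $\psi$.
\end{enumerate}

\section{The Main Theorem and the $\eps$-SRRA Method}\label{sec:results}

\begin{thm}\label{thm:main}
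There is an absolute constant $C$ such that, for every pool, every class and every $0<\eps\le1/2$,
$$\frac{\Psi(CL\eps)}{CL}\ \le\ \Learn(\eps)\ \le\ \Est(\eps)\ \le\ CL^5\,\Psi\!\Big(\frac{\eps}{CL^5}\Big).$$
\end{thm}

The change in the argument of $\Psi$ costs only a polylogarithmic factor at most scales. Indeed, the nondecreasing function $j\mapsto\ln(1+\Psi(2^{-j}))$ is $O(\log m)$ for $j=O(\log m)$, and the theorem shifts $j$ by $O(\log L)$. By Markov's inequality, for all but a fraction $\gamma$ of the scales $\eps=2^{-j}\in[1/m,1/2]$, the numbers $1+\Learn(\eps)$, $1+\Est(\eps)$ and $1+\Psi(\eps)$ agree within a factor $L^{O(1/\gamma)}$.

The passage to subclasses cannot be dropped, because shrinking a class can make it harder to learn. Split a uniform pool into $b$ blocks of $b$ points, and let $\HH$ consist of all sets contained in a single block. To learn $\HH$ itself to accuracy $\gamma/b$, estimate the average of $\max\{\mu,0\}$ in each block and then study the best block. This takes $O(bL^2/\gamma^4)$ queries. However, $\conv\HH$ contains $[0,1/b]^X$, so $K(1/(8b))=\Omega(b^2)$. For $\gamma$ a small multiple of $1/\log m$, the theorem gives a subclass that needs $\Omega(b^2/L)$ queries. In general, $\Learn$ is the smallest upper bound on label complexity that is monotone in the class.

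We next recall the method of \citet{ABE14}. Fix a \emph{pivotal} solution $f\in\HH$. A function $\hat\Delta_f$ is an \emph{$\eps$-SRRA} with respect to $f$ if
$$\big|\hat\Delta_f(g)-(\cost(g)-\cost(f))\big|\le\eps\|g-f\|\qquad\text{for all }g\in\HH .$$
They show that, for small $\eps$, replacing $f$ by a minimizer of $\hat\Delta_f$ for $i$ rounds gives cost at most $(1+O(\eps))\min_\HH\cost+(O(\eps))^i$. The query cost of the method is that of building $\hat\Delta_f$. Let $\mathcal B(f,R)=\{g\in\HH:\|g-f\|\le R\}$, and put
$$\Psi_f(\eps)=\max\big\{\Psi(\mathcal B(f,R),\eps R)\ :\ R=2^{-j}\in[1/m,1]\big\}.$$

\begin{thm}\label{thm:srra}
Let $P$ be uniform, $f\in\HH$ and $\eps\le1/8$.
\begin{enumerate}
\item[(a)] One round of at most $CL^7\,\Psi_f(\eps/(CL^5))$ random queries yields an $\eps$-SRRA with respect to $f$, with probability at least $1-m^{-3}$.
\item[(b)] Any adaptive algorithm that yields one with probability at least $2/3$ for every $\mu$ needs $\Psi_f(CL\eps)/(CL)$ queries.
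\item[(c)] If the algorithm has to work only for fixed labels, it still needs $\eps^2\Psi_f(CL\eps)/(CL^3)$ queries.
\end{enumerate}
\end{thm}

\section{Constructing the Sampling Distribution}\label{sec:upper}

In this section $\Psi=\Psi(\eps)$. If $\Psi=0$, then $\HH$ has diameter at most $2\eps$ and a constant estimator suffices. We therefore assume $\Psi\ge\ln2$.

The idea is as follows. An average of $s$ independent hypotheses lies in the convex hull, so it has a short approximate description. On average, only a fraction $1/s$ of that description concerns any one hypothesis. Yet at a point where the hypotheses are rarely surprising, the average reveals that a surprise has occurred. Rare surprises can thus be predicted cheaply, and queries can be reserved for the other points. We begin with a single point.

\begin{lem}\label{lem:point}
Let $(B_i,M_i)$, $i=1,\dots,s$, be independent and identically distributed pairs with $B_i\in\{0,1\}$, and let $\MM=(M_1,\dots,M_s)$. Let $p$ be the error probability of the best guess of $B_1$ from $M_1$, and suppose $(s-1)p\le1/20$. Then for any real random variable $V$,
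$$\sum_{i=1}^sI(B_i;V\mid\MM)\ \ge\ \frac{sp}{15}-3\,\E\Big|V-\sum_iB_i\Big| .$$
\end{lem}

\begin{proof}
Let $\hat B_i$ be the best guess, $E_i$ the event $B_i\ne\hat B_i$, and $p_i=\Pr[E_i\mid M_i]\le1/2$. Define the events
$$G_i=\Big\{\sum_{j\ne i}p_j\le\tfrac12\Big\},\qquad A=\Big\{\Big|V-\sum_j\hat B_j\Big|\ge\tfrac12\Big\},\qquad F=\Big\{\Big|V-\sum_jB_j\Big|\ge\tfrac12\Big\}.$$
With probability at least $1-\frac1{10}-\frac1{20}$, independently of $E_i$, the event $G_i$ holds and no $E_j$ with $j\ne i$ occurs. If exactly one guess is wrong and $F$ fails, then $A$ holds. The events that $i$ is the only wrong guess are disjoint, so
$$\sum_i\Pr[E_i\cap G_i\cap A]\ge0.85\,sp-\Pr[F].$$

Now consider the law under which $B_i$ and $V$ are independent given $\MM$, with the same conditional marginals. Under it, $E_i\cap G_i\cap A$ has probability $\E\big[p_i\one_{G_i}\Pr[A\mid\MM]\big]$. We have $\Pr[A\mid\MM]\le\sum_jp_j+\Pr[F\mid\MM]$. Also $\E[p_i\sum_jp_j]\le p(\frac12+\frac1{20})$ and $\sum_ip_i\one_{G_i}\le1$. These probabilities therefore sum to at most $0.55\,sp+\Pr[F]$.

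The divergence between the true law and this law is $I(B_i;V\mid\MM)$. Apply (I4) with $\psi=\frac12\one_{E_i\cap G_i\cap A}$, use $e^{1/2}-1\le0.65$, and sum over $i$. The total is at least $0.0675\,sp-1.15\Pr[F]$. Markov's inequality for $\Pr[F]$ completes the proof.
\end{proof}

\begin{lem}\label{lem:message}
Let $t\ge1$ and $\varphi(h)=\min\{h,\sqrt{h/t}\}$. For every random $g\in\HH$ there is a jointly distributed variable $M$ with
$$I(g;M)\le CL^3\Psi/t\qquad\text{and}\qquad\sum_xP(x)\,\varphi\big(H(g(x)\mid M)\big)\le CL^2\eps .$$
\end{lem}

\begin{proof}
Write $h_x=H(g(x)\mid M)$ and $\Phi=\sum_xP(x)\varphi(h_x)$. Start with a constant $M$, so that $\Phi\le1$. We show that while $\Phi\ge2160L^2\eps$, we can multiply $\Phi$ by at most $1-1/(1440L^2)$ and increase $I(g;M)$ by at most $20\Psi/t$. The process then stops within $CL^3$ steps.

Points with $h_x\le\eps$ contribute at most $\Phi/2$. The others fall into at most $2L$ groups of the form $\theta/2<h_x\le\theta$, with $\theta\le1$ a power of two. Some group $X'$ satisfies
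$$P(X')\varphi(\theta)\ge\Phi/(4L).$$
For $x\in X'$, let $p_x$ be the error probability of the best guess of $g(x)$ from $M$. Concavity of the binary entropy gives $p_x\le h_x\le\min\{2\sqrt{p_x},\,p_x\ln(e/p_x)\}$. Hence $p_x\ge\eps^2/4$, and so $h_x\le3Lp_x$. It follows that $\theta/(6L)\le p_x\le\theta$.

Put $s=\lceil1/(20\theta)\rceil$ and $\delta=\eps\theta/\varphi(\theta)=\eps\max\{1,\sqrt{t\theta}\}$. By the definition of $\Psi$,
$$K(\delta)\le\Psi/(t\theta)\le20s\Psi/t .$$
Take independent copies $(g_i,M_i)$, $i\le s$, of $(g,M)$, and let $\bar g=\frac1s\sum_ig_i$. Choose, as a function of $\bar g$, a center $c$ of an optimal $\delta$-cover with $\|c-\bar g\|\le\delta$. The new pair is $(g_1,M')$, where $M'=(\MM,c)$.

The $g_i$ are independent given $\MM$. By (I1) and symmetry,
$$I(g_1;M')-I(g_1;M_1)=I(g_1;c\mid\MM)\le K(\delta)/s\le20\Psi/t .$$
The new entropies satisfy $h'_x\le h_x$ everywhere. For $x\in X'$, Lemma~\ref{lem:point} with $V=s\,c(x)$ and symmetry give
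$$h_x-h'_x=I(g_1(x);c\mid\MM)\ge p_x/15-3\,\E|c(x)-\bar g(x)| .$$
On $[0,\theta]$ the slope of $\varphi$ is at least $\varphi(\theta)/(2\theta)$. Thus $\Phi$ decreases by at least
$$\frac{\varphi(\theta)}{2\theta}\Big(\frac{P(X')\theta}{90L}-3\delta\Big)\ \ge\ \frac{\Phi}{720L^2}-\frac32\eps\ \ge\ \frac{\Phi}{1440L^2},$$
as required.
\end{proof}

Next we pass from a random hypothesis to all hypotheses. For $U\subseteq X$ let $d_U(g,g')=P\{x\notin U:g(x)\ne g'(x)\}$.

\begin{lem}\label{lem:cover}
For all $1\le s\le t$ there is a set $U=U_{t,s}$ with $P(U)\le CL^2\eps\sqrt{st}$, and with $U=\emptyset$ if $s=1$, for which the following holds. The class $\HH$ is covered by at most $\exp(CL^4\Psi/t)$ balls of $d_U$-radius $CL^2\eps\sqrt{t/s}$ with centers in $\HH$.
\end{lem}

\begin{proof}
Set $\kappa=CL^3\Psi/t$, $W=CL^2\eps\sqrt{st}$ and $\rho=CL^2\eps\sqrt{t/s}$, with the constant of Lemma~\ref{lem:message}. Call $U$ admissible if $P(U)\le W$ and, in case $s=1$, it is empty.

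Let $g$ have any distribution $\pi$, and take $M$ from Lemma~\ref{lem:message}. Since $\varphi(1/s)=1/\sqrt{st}$ and $h_x\le\ln2$, the set $U=\{x:h_x>1/s\}$ is admissible. Outside $U$ we have $h_x\le\varphi(h_x)\sqrt{t/s}$. So the pointwise best guess $b\in\{0,1\}^X$ of $g$ from $M$ satisfies
\begin{equation}\label{eq:avg}
\E\,d_U(g,b)\le\rho,\qquad I(g;b)\le\kappa .
\end{equation}

A \emph{scheme} consists of an admissible $U$, a distribution $\nu$ on $\{0,1\}^X$, and distributions $\nu_g\ll\nu$ for $g\in\HH$. Its loss at $g$ is
$$D(\nu_g\|\nu)/\kappa+\E_{b\sim\nu_g}d_U(g,b)/\rho .$$
By (\ref{eq:avg}), every $\pi$ has a scheme of average loss at most $2$: take the marginal and conditional laws of $b$, with $\nu_g=\nu$ outside the support of $\pi$. By the separation theorem in $\R^\HH$, some finite mixture of schemes has expected loss at most $3$ at every $g$. Let $U^*$ consist of the points that lie in $U$ with probability more than $1/2$ under this mixture. Then $P(U^*)\le2W$, and $U^*=\emptyset$ if $s=1$.

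Draw $l=\lceil\log_2(1/\eps)\rceil$ independent schemes from the mixture, with sets $U_1,\dots,U_l$. Draw $b_i$ from the distribution $\nu_g$ of the $i$th scheme. Define $b(x)=b_i(x)$ for the first $i$ with $x\notin U_i$, and $b(x)=0$ if there is no such $i$. Let $\nu^*_g$ be the law of $b$. Let $\nu^*$ be the law obtained when each $b_i$ is drawn from its scheme's $\nu$ instead. For every $g$,
$$D(\nu_g^*\|\nu^*)\le3l\kappa,\qquad \E_{b\sim\nu_g^*}d_{U^*}(g,b)\le\sum_{i=1}^l2^{-(i-1)}\cdot3\rho+2^{-l}\le7\rho .$$
Hence $\nu^*_g$ gives mass at least $0.9$ to the $d_{U^*}$-ball of radius $70\rho$ around $g$.

Take a maximal set of hypotheses at pairwise $d_{U^*}$-distance more than $140\rho$, and let $N$ be its size. These hypotheses form a cover of radius $140\rho$. Their balls of radius $70\rho$ are disjoint, so one has $\nu^*$-mass at most $1/N$. If $N\ge2$, data processing gives $3l\kappa\ge0.9\ln N-0.33\ge0.4\ln N$. Thus $\ln N\le CL^4\Psi/t$, and we take $U_{t,s}=U^*$.
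\end{proof}

We can now define the sample and the estimator.

\begin{lem}\label{lem:upper}
There is a distribution $\lambda$ on $X$ such that, for $0<\beta\le1/3$, a sample of $CL^5\Psi\ln(2/\beta)$ queries from $\lambda$ estimates all cost differences to within $CL^5\eps$ with probability at least $1-\beta$.
\end{lem}

\begin{proof}
Let $s\le t\le t_*$ range over powers of two, where $t_*$ is the least power of two for which the bound $\exp(CL^4\Psi/t_*)$ of Lemma~\ref{lem:cover} is below $2$. Then $t_*\le CL^4\Psi$ and $\log_2t_*\le CL$. Let $\lambda$ be the average of $P$ and of the conditional distributions $P(\cdot\mid U_{t,s})$, over the nonempty $U_{t,s}$. There are at most $CL^2$ terms, so the importance weight $\omega=P/\lambda$ satisfies
\begin{equation}\label{eq:weight}
\omega(x)\le CL^4\eps\sqrt{st}\qquad\text{for }x\in U_{t,s}.
\end{equation}

For $g\in\HH$ define $b_t=b_t(g)\in\{0,1\}^X$ as follows. At a point $x$, take the largest $s\le t$ with $x\notin U_{t,s}$, and copy the value at $x$ of the center assigned to $g$ in the cover for $(t,s)$. As $g$ varies, $b_t$ takes at most $\exp(CL^5\Psi/t)$ values, and $b_{t_*}$ takes just one.

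Let $\eta=C'L^4\eps$ for a large constant $C'$, and consider the metrics
$$\varrho_t(a,b)=\sum_{x:\,a(x)\ne b(x)}P(x)\min\Big\{1,\frac{\omega(x)}{t\eta}\Big\}.$$
If the index used at $x$ is $s<t$, then $x\in U_{t,2s}$. Lemma~\ref{lem:cover} and (\ref{eq:weight}) therefore give
$$\varrho_t(g,b_t)\le CL^2\eps+\sum_{s<t}CL^2\eps\sqrt{t/s}\cdot\frac{CL^4\eps\sqrt{st}}{t\eta}\le CL^2\eps+\frac{CL^7\eps^2}{\eta}\le\eta .$$
Also $\|g-b_1\|\le\eta$. Since $\varrho_t\le2\varrho_{2t}$, we have $\varrho_t(b_t,b_{2t})\le3\eta$. So the truncated differences $z_t=(b_t-b_{2t})\one_{\omega\le t\eta}$ satisfy
\begin{equation}\label{eq:link}
\|b_t-b_{2t}-z_t\|\le3\eta,\qquad\sum_xP(x)\omega(x)z_t(x)^2\le3t\eta^2 .
\end{equation}

Draw $x_1,\dots,x_q$ from $\lambda$, with labels $y_1,\dots,y_q$, and put
$$\hat c(g)=-\sum_{t<t_*}\frac1q\sum_{i=1}^q(2y_i-1)\,\omega(x_i)\,z_t(x_i).$$
For fixed $t$, the summands have mean $\langle\mu,z_t\rangle$, absolute value at most $t\eta$, and second moment at most $3t\eta^2$. By Bernstein's inequality, their average deviates by more than $\eta$ with probability at most $2e^{-q/(8t)}$. There are at most $\exp(CL^5\Psi/t)$ possible vectors $z_t$. For the stated $q$ with a large constant, the total failure probability is at most $\sum_{t<t_*}2e^{-q/(16t)}\le\beta$.

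If no failure occurs, then (\ref{eq:link}) and telescoping give, for every $g$,
$$\big|\hat c(g)-(\cost(g)-\cost(b_{t_*}))\big|\le\eta+4\eta\log_2t_*\le CL^5\eps .$$
The term $\cost(b_{t_*})$ does not depend on $g$, so it cancels in differences.
\end{proof}

The upper bound in Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:upper} with $\eps/(CL^5)$ in place of $\eps$, for a sufficiently large $C$.

\section{A Lower Bound for Adaptive Learners}\label{sec:lower}

Let $q=\Learn(\eps)$, and recall that $q\le Cm/\eps^2$. Fix $\delta\in[2\eps,1]$ and put $r=q\eps^2/\delta^2$. We will use the learners for the subclasses to describe a point of $\conv\HH$ to within $O(L\delta)$, using $O(Lr)$ units of information. The first lemma needs only the learner for $\HH$ itself.

\begin{lem}\label{lem:maurey}
The diameter of $\HH$ is at most $4\eps+10\eps\sqrt q$. If $g_1,\dots,g_t\in\HH$ are independent and identically distributed with mean $z$, then
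$$\E\Big\|\frac1t\sum_ig_i-z\Big\|\le4\eps+15\eps\sqrt{q/t}.$$
\end{lem}

\begin{proof}
Let $w_x$ be the expected number of queries at $x$ when $\mu=0$, so that $\sum_xw_x\le q$. Suppose $\|u\|_\infty\le1/2$ and $\sum_xw_xu(x)^2\le1/25$. By the chain rule, the divergence from the run on $\mu=0$ to the run on $\mu=\pm u$ is $-\frac12\sum_xw_x\ln(1-u(x)^2)\le1/25$. By Pinsker's inequality, the total variation distance is less than $1/6$. Hence the output on $\mu=0$ is $\eps$-optimal for $u$ with probability more than $1/2$, and likewise for $-u$. Some hypothesis is thus $\eps$-optimal for both, which forces $\langle u,g-g'\rangle\le2\eps$ for all $g,g'\in\HH$. By scaling, for every $u\in\R^X$,
\begin{equation}\label{eq:null}
\langle u,g-g'\rangle\le4\eps\|u\|_\infty+10\eps\Big(\sum_xw_xu(x)^2\Big)^{1/2}.
\end{equation}
Taking $u=g-g'$ bounds the diameter.

Let $v_x=z(x)(1-z(x))$. The expected error of the average at $x$ is at most $2\min\{v_x,\sqrt{v_x/t}\}$. For two independent samples $g,g'$ put $u(x)=(g(x)-g'(x))\min\{1,(tv_x)^{-1/2}\}$. Then $\E\,u(x)^2\le2/t$, and $\E\langle u,g-g'\rangle=\sum_x2P(x)\min\{v_x,\sqrt{v_x/t}\}$. Taking expectations in (\ref{eq:null}) proves the second claim.
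\end{proof}

For a distribution $\pi$ on $\HH$ and $N\ge1$, define the compact convex set
$$\mathcal C(\pi,N)=\{\E_{g\sim\pi'}\,g\ :\ \pi'\text{ is a distribution with }\pi'\le N\pi\}.$$
The next lemma is the main step. Suppose $\E[g\mid Z]$ is far from this set. Then suitable labels make $g$ stand out among many random decoys. A learner for the resulting subclass finds $g$. We show that its answers remain informative about $g$ even when it is run with an unrelated subclass.

\begin{lem}\label{lem:decoy}
There are absolute constants $C_0,C_1\ge1$ with the following property. Let $(Z,g)$ be jointly distributed, where $g\in\HH$ has law $\pi$. Suppose that $\ln N\ge C_0L$ and
$$\E\,\dist\big(\E[g\mid Z],\,\mathcal C(\pi,N)\big)>\delta .$$
Then there is a variable $T$, independent of $g$ given $Z$, with
$$I(T;g)>0\qquad\text{and}\qquad I(T;Z)\le\frac{C_1r}{\ln N}\,I(T;g).$$
\end{lem}

\begin{proof}
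\emph{The labels.} By duality, for each value of $Z$ there is $u_Z\in[-1,1]^X$ such that the distance in the hypothesis equals $\langle u_Z,\E[g\mid Z]\rangle-\theta_Z$, where $\theta_Z=\max_{c\in\mathcal C(\pi,N)}\langle u_Z,c\rangle$. We have
\begin{equation}\label{eq:rare}
\pi\{a:\langle u_Z,a\rangle>\theta_Z\}<1/N ,
\end{equation}
since otherwise conditioning $\pi$ on this set would contradict the definition of $\theta_Z$.

The variable $\Xi=\langle u_Z,g\rangle-\theta_Z$ is at most $1$ and has mean more than $\delta$. So there is $\xi\in[\delta/2,1]$ with
$$\phi:=\Pr[\Xi>\xi]\ge\delta^2/(4\xi^2);$$
otherwise, integrating the tail would give $\E\,\Xi\le\delta$. In particular $\phi\ge\eps^2$. Put $\alpha=\eps/\xi\le1$, and generate the labels from $\mu=\alpha u_Z$.

\smallskip\noindent\emph{The subclass.} Let $\ell=\lfloor N/4\rfloor$. Form a list $\mathbf g=(g_1,\dots,g_\ell)$ by placing $g$ at a uniformly random position $J$ and filling the other positions with independent samples from $\pi$. The list has law $\pi^\ell$ and is independent of $J$. Run the learner for the subclass $\{g_1,\dots,g_\ell\}$, and let $\hat J$ be the first position of its output.

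Given $(Z,g)$, by (\ref{eq:rare}), with probability at least $3/4$ every decoy $a$ has $\langle u_Z,a\rangle\le\theta_Z$. If also $\Xi>\xi$, every decoy costs more than $\cost(g)+\eps$. Hence
$$\Pr[\hat J=J]\ge\phi\cdot\tfrac34\cdot\tfrac23=\phi/2 .$$
Fixing the best coins for each list, we may assume that the learner is a deterministic decision tree $\mathcal T_{\mathbf g}$ of depth exactly $q$.

\smallskip\noindent\emph{Removing the dependence on the list.} Let $\tau$ range over the $(2m)^q$ sequences of $q$ queries with their answers. Let $p(\tau\mid a)$ be the probability, given $g=a$, that these queries receive these answers. Put
$$p(\tau)=\E_{a\sim\pi}\,p(\tau\mid a),\qquad\Lambda_\tau(a)=p(\tau\mid a)/p(\tau),$$
discarding sequences with $p(\tau)=0$. The numbers $p(\tau)$ sum to one over the leaves of any tree. Given $\mathbf g$, the probability that $J=j$ and that the leaf $\tau$ of $\mathcal T_{\mathbf g}$ is reached is $p(\tau)\Lambda_\tau(g_j)/\ell$.

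Let $B=\ell^{1/4}$ and $\psi_\tau=\Lambda_\tau\one_{\Lambda_\tau\le B}$. Each leaf names one position, so $\Pr[\hat J=J,\ \Lambda_\tau(g_J)\le B]\le B/\ell$. Consequently
$$\E_{\mathbf g}\sum_{\tau\in\mathcal T_{\mathbf g}}p(\tau)\cdot\frac1\ell\sum_j\psi_\tau(g_j)=\Pr[\Lambda_\tau(g_J)\le B]\le1-\frac\phi2+\frac B\ell .$$
The functions $\psi_\tau$ take values in $[0,B]$ and do not depend on the list. By Hoeffding's maximal inequality,
$$\E_{\mathbf g}\max_\tau\Big(\E_\pi\psi_\tau-\frac1\ell\sum_j\psi_\tau(g_j)\Big)\le B\sqrt{q\ln(2m)/\ell}.$$
Since $q\le Cm/\eps^2$, a large $C_0$ makes the sum of this bound and $B/\ell$ at most $\eps^2/4\le\phi/4$. So there is a single tree $\mathcal T$ with
\begin{equation}\label{eq:tree}
\sum_{\tau\in\mathcal T}p(\tau)\,\E_\pi\psi_\tau\le1-\phi/4 .
\end{equation}

\smallskip\noindent\emph{The variable $T$.} Return to the original pair $(Z,g)$, and let $T$ be the leaf reached by the fixed tree $\mathcal T$ on $\mu=\alpha u_Z$. Then $\Lambda_T(g)$ is the density of the law of $(T,g)$ with respect to the product of its marginals. Inequality (\ref{eq:tree}) says that $\phi':=\Pr[\Lambda_T(g)>B]\ge\phi/4$. Under the product law this event has probability at most $\phi'/B$. Applying (I4) to $\ln B$ times its indicator gives
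$$I(T;g)\ge\phi'(\ln B-1)\ge\phi\ln N/C .$$
On the other hand, given $Z$, each answer has divergence at most $\alpha^2$ from a fair coin. By (I3) and the chain rule, $I(T;Z)\le q\alpha^2\le4\phi r$. The two estimates prove the lemma.
\end{proof}

We use this to halve the information that a random hypothesis carries, while hardly moving its conditional mean.

\begin{lem}\label{lem:halve}
Suppose $r\ge1$. Let $(Z,S,g)$ be jointly distributed with $g\in\HH$ and $I(Z;g\mid S)\le\kappa$, where $\kappa\ge2C_0L$. Then there are further variables $T$ and $g'\in\HH$ such that, with $S'=(S,T)$,
$$I(Z;g'\mid S')\le\kappa/2,\qquad I(Z;S')\le I(Z;S)+4C_1r,\qquad\E\big\|\E[g'\mid Z,S']-\E[g\mid Z,S]\big\|\le\delta .$$
\end{lem}

\begin{proof}
Let $\ln N=\kappa/2$ and $\beta=\kappa/(4C_1r)$. Conditionally on each value of $S$, choose $T$ to maximize
$$I(T;g)-\beta I(T;Z)$$
among the variables independent of $g$ given $Z$. The objective is the average of a continuous function of the posterior of $Z$ given $T$, and the only constraint is that these posteriors average to the prior. So the maximum is attained by a $T$ with finitely many values, by compactness and Carath\'eodory's theorem. A constant $T$ has value zero. Hence
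$$I(T;Z\mid S)\le I(T;g\mid S)/\beta\le\kappa/\beta=4C_1r .$$

Now condition on a value of $S'$, and let $\pi_{S'}$ be the conditional law of $g$. The distance hypothesis of Lemma~\ref{lem:decoy} must fail for the conditional law of $(Z,g)$. Otherwise that lemma supplies $T'$ with
$$I(T';g)-\beta I(T';Z)\ge I(T';g)/2>0,$$
and appending $T'$ to $T$ on this value would increase the objective, by the chain rule. Since $\E[g\mid Z,S']=\E[g\mid Z,S]$, we conclude that
$$\E\,\dist\big(\E[g\mid Z,S],\,\mathcal C(\pi_{S'},N)\big)\le\delta .$$
Given $(Z,S')$, draw $g'$ from a distribution $\pi'\le N\pi_{S'}$ whose mean attains this distance. By (I3), $I(Z;g'\mid S')\le\E\,D(\pi'\|\pi_{S'})\le\ln N$.
\end{proof}

Iterating gives the bound on the convex hull.

\begin{lem}\label{lem:lower}
There is an absolute constant $C_2\ge12$ such that $K(C_2L\delta)\le CLr$.
\end{lem}

\begin{proof}
If $r<1$, Lemma~\ref{lem:maurey} bounds the diameter by $12\delta$, and $K(C_2L\delta)=0$. Assume $r\ge1$. Let $\mathcal Z$ be a maximal subset of $\conv\HH$ with pairwise distances more than $C_2L\delta$. Then $K(C_2L\delta)\le\ln|\mathcal Z|$.

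Let $Z$ be uniform on $\mathcal Z$, let $g\in\HH$ satisfy $\E[g\mid Z]=Z$, and let $S$ be constant. Initially $I(Z;g\mid S)\le m$. After at most $\log_2m$ applications of Lemma~\ref{lem:halve}, we have variables $S$ and $g$ with
$$I(Z;g\mid S)\le2C_0L,\qquad I(Z;S)\le CLr,\qquad\E\big\|\E[g\mid Z,S]-Z\big\|\le\delta\log_2m .$$
Draw $t=\lceil r\rceil$ copies of $g$ independently given $(Z,S)$, and let $\bar g$ be their average. By (I2),
$$I(Z;\bar g)\le I(Z;S)+2C_0Lt\le CLr .$$
By Lemma~\ref{lem:maurey}, $\E\|\bar g-Z\|\le\delta\log_2m+4\eps+15\delta\le20L\delta$. Take $C_2=400$. By Markov's inequality, the point of $\mathcal Z$ nearest to $\bar g$ is $Z$ with probability at least $0.9$. Fano's inequality gives $0.9\ln|\mathcal Z|-\ln2\le CLr$, and the lemma follows since $Lr\ge1$.
\end{proof}

Lemma~\ref{lem:lower} holds for every $\delta\in[2\eps,1]$, and its left side is zero for larger $\delta$. Therefore
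$$\Psi(2C_2L\eps)=\sup_{\delta\ge2\eps}\Big(\frac{\delta}{2\eps}\Big)^2K(C_2L\delta)\le CLq .$$
This completes the proof of Theorem~\ref{thm:main}.

\section{$\eps$-SRRA for General Classes and for $k$-Correlation Clustering}\label{sec:srra}

\begin{proof}[Proof of Theorem~\ref{thm:srra}]
All radii satisfy $R\ge1/m$, so $\ln(m/(\eps R))\le2L$.

(a) For each of the $O(L)$ radii $R$, use Lemma~\ref{lem:upper} to obtain an estimator $\hat c_R$ for $\mathcal B(f,R)$ with accuracy $\eps R/2$ and failure probability $m^{-4}$. All samples can be drawn at once, and their total size is as stated. Put $\hat\Delta_f(f)=0$. For $g\ne f$ put $\hat\Delta_f(g)=\hat c_R(g)-\hat c_R(f)$, where $R$ is the smallest radius with $R\ge\|g-f\|$. The error is at most $\eps R/2\le\eps\|g-f\|$.

(b) Minimizing an $\eps$-SRRA over a subclass of $\mathcal B(f,R)$ gives a hypothesis that is $2\eps R$-optimal in that subclass. The number of queries is therefore at least $\Learn(\mathcal B(f,R),2\eps R)$, and Theorem~\ref{thm:main} applies.

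(c) Suppose $q$ queries suffice for fixed labels. Given a general $\mu$, consider $\lceil CL/\eps^2\rceil$ independent labelings of the whole pool drawn from $\mu$. We query an entry only when it is first needed. With probability at least $5/6$, the average of the corresponding sign vectors is within $\eps$ of $\mu$ at every point. On each labeling, run the algorithm $CL$ times and take the pointwise median. With probability at least $5/6$, every median is an $\eps$-SRRA for its labeling. The average of the medians is then a $2\eps$-SRRA for $\mu$. It uses $CL^2q/\eps^2$ queries, and the argument of (b) applies with $2\eps$.
\end{proof}

Theorem~\ref{thm:srra} replaces the design and analysis of a sampling scheme by a covering estimate. We illustrate this on the problem of \citet{AB12}.

\begin{lem}\label{lem:cluster}
Let $X$ be the uniform pool of pairs of $n$ elements, and let $\HH$ be the class of $k$-clusterings, $k\ge2$. Then $\Psi_f(\eps)=O(nk^2\log k/\eps^2)$ for every $f\in\HH$.
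\end{lem}

\begin{proof}
Let $[u]$ denote the cluster of $u$ in $f$, and let $n_i$ be the size of cluster $i$. Represent $g\in\mathcal B(f,R)$ by standard basis vectors $e_u\in\R^k$, so that $g(u,v)=e_u\cdot e_v$. Let $a_i$ be the most common of these vectors in cluster $i$, and let $\sigma_i$ be the number of elements of that cluster with a different vector. In $g$, every element of cluster $i$ is separated from at least $\sigma_i$ others in that cluster. Hence $\sum_in_i\sigma_i\le2mR$.

Put $z_g(u,v)=(e_u-a_{[u]})\cdot(e_v-a_{[v]})$. Then $g-f-z_g$ has the form $\psi(u,[v])+\psi(v,[u])$, so it lies in a fixed linear space of dimension at most $nk$. By Cauchy--Schwarz, the Euclidean norm given by
$$|z|^2=\frac{k^2}{m^2}\sum_{\{u,v\}}n_{[u]}n_{[v]}\,z(u,v)^2$$
dominates $\|z\|$. The entries of $z_g$ are at most $2$ in absolute value, and they vanish unless $e_u\ne a_{[u]}$ and $e_v\ne a_{[v]}$. So $|z_g|\le(2k/m)\sum_in_i\sigma_i\le4kR$, and $\|g-f-z_g\|\le5kR$.

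Let $\delta<R$. By random sampling, every convex combination of the at most $k^n$ vectors $z_g$ is within $\delta/2$ of an average of $\lceil64k^2R^2/\delta^2\rceil$ of them. Covering the linear part by the volume bound, we get
$$K(\mathcal B(f,R),\delta)\le\Big\lceil\frac{64k^2R^2}{\delta^2}\Big\rceil n\ln k+nk\ln\Big(1+\frac{20kR}\delta\Big)=O\Big(\frac{R^2}{\delta^2}\,nk^2\log k\Big).$$
For $\delta\ge R$ the entropy is zero, and the lemma follows.
\end{proof}

Thus $nk^2\eps^{-2}\operatorname{polylog}(n/\eps)$ queries give an $\eps$-SRRA for $k$-clustering, compared with $O(nk^3\eps^{-4}\log n)$ in \citet{AB12}. Their bias toward small clusters reappears here as the choice of Euclidean norm.

\section{Conclusions and Future Work}

On a given pool, estimating all relative regrets from one biased sample is about as hard as adaptively learning the hardest subclass. Both costs can be read from the entropy of the convex hull, and the same holds locally for $\eps$-SRRA.

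We did not optimize the powers of $L$, and we leave open how much of the loss in accuracy is necessary. Our sampling distribution comes from a minimax argument, and it would be useful to compute it from an optimization oracle for the class. The lower bound uses very noisy labels and requires the output to lie in the subclass. A characterization without a dimension factor under a promise of low noise, or for learners with unrestricted output, remains open.

\begin{thebibliography}{99}

\bibitem[Ailon and Begleiter(2012)]{AB12}
N.~Ailon and R.~Begleiter.
Active learning of clustering with side information using $\eps$-smooth relative regret approximations.
arXiv preprint, 2012.

\bibitem[Ailon et~al.(2014)]{ABE14}
N.~Ailon, R.~Begleiter, and E.~Ezra.
Active learning using smooth relative regret approximations with applications.
\emph{Journal of Machine Learning Research}, 15, 2014. arXiv:1110.2136.

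\bibitem[Bencz\'ur and Karger(1996)]{BK96}
A.~Bencz\'ur and D.~Karger.
Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time.
In \emph{STOC}, 1996.

\bibitem[Benedek and Itai(1991)]{BI91}
G.~Benedek and A.~Itai.
Learnability with respect to fixed distributions.
\emph{Theoretical Computer Science}, 86, 1991.

\bibitem[Brakensiek and Guruswami(2025)]{BG25}
J.~Brakensiek and V.~Guruswami.
Redundancy is all you need.
In \emph{STOC}, 2025.

\bibitem[Chen et~al.(2017)]{CGLQW17}
L.~Chen, A.~Gupta, J.~Li, M.~Qiao, and R.~Wang.
Nearly optimal sampling algorithms for combinatorial pure exploration.
In \emph{COLT}, 2017.

\bibitem[Dasgupta(2005)]{Das05}
S.~Dasgupta.
Coarse sample complexity bounds for active learning.
In \emph{NIPS}, 2005.

\bibitem[Dudley(1967)]{Dud67}
R.~M. Dudley.
The sizes of compact subsets of Hilbert space and continuity of Gaussian processes.
\emph{Journal of Functional Analysis}, 1, 1967.

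\bibitem[Hanneke(2007)]{Han07}
S.~Hanneke.
A bound on the label complexity of agnostic active learning.
In \emph{ICML}, 2007.

\bibitem[Hanneke(2025)]{Han25}
S.~Hanneke.
Agnostic active learning is always better than passive learning.
In \emph{NeurIPS}, 2025.

\bibitem[Hanneke and Yang(2015)]{HY15}
S.~Hanneke and L.~Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1410.0996.

\bibitem[Hu et~al.(2022)]{HPR22}
L.~Hu, C.~Peale, and O.~Reingold.
Metric entropy duality and the sample complexity of outcome indistinguishability.
In \emph{ALT}, 2022.

\bibitem[Katz-Samuels et~al.(2020)]{KJKJ20}
J.~Katz-Samuels, L.~Jain, Z.~Karnin, and K.~Jamieson.
An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits.
In \emph{NeurIPS}, 2020.

\bibitem[Katz-Samuels et~al.(2021)]{KZJJ21}
J.~Katz-Samuels, J.~Zhang, L.~Jain, and K.~Jamieson.
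Improved algorithms for agnostic pool-based active classification.
In \emph{ICML}, 2021.

\bibitem[Khanna et~al.(2024)]{KPS24}
S.~Khanna, A.~Putterman, and M.~Sudan.
Code sparsification and its applications.
In \emph{SODA}, 2024.

\bibitem[Pisier(1981)]{Pis81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[Price and Zhou(2023)]{PZ23}
E.~Price and Y.~Zhou.
A competitive algorithm for agnostic active learning.
In \emph{NeurIPS}, 2023.

\bibitem[Talagrand(1990)]{Tal90}
M.~Talagrand.
Embedding subspaces of $L_1$ into $\ell_1^N$.
\emph{Proceedings of the American Mathematical Society}, 108, 1990.

\bibitem[Tishby et~al.(1999)]{TPB99}
N.~Tishby, F.~Pereira, and W.~Bialek.
The information bottleneck method.
In \emph{Allerton Conference}, 1999.

\bibitem[Wyner(1975)]{Wyn75}
A.~Wyner.
The common information of two dependent random variables.
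\emph{IEEE Transactions on Information Theory}, 21, 1975.

\end{thebibliography}
\end{document}
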